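# A Short Proof of the Global Properties of Felzenszwalb–Huttenlocher Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the correctness of the greedy segmentation algorithm of Felzenszwalb and Huttenlocher. They showed that, for a finite graph with non-negative weights and any non-negative threshold function, the output is neither too fine nor too coarse and is unaffected by the order of equal-weight edges. We give a shorter proof under the same hypotheses. It rests on one exchange property: if a segmentation that is not too fine cuts an edge that the output does not, then the output cuts a strictly lighter edge that the other segmentation does not. The statements about coarseness and about ties both follow at once, with no case analysis. The same property characterizes the output as a unique lexicographic optimum.

**Keywords:** image segmentation, greedy algorithm, exchange argument, lexicographic optimality.

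## 1 Introduction

The method of Felzenszwalb and Huttenlocher [5] is a standard tool for dividing an image into regions. It scans the edges of a weighted graph from lightest to heaviest, and joins the regions at the ends of an edge when the weight is within the tolerance of both. Each decision is local and is never revised. The main result of [5], stated there as Theorems 1–3, is that the output nevertheless has three global properties, for every finite graph with non-negative weights and every non-negative threshold function:

1. *It is not too fine.* Any two of its regions are separated by evidence of a boundary.
2. *It is not too coarse.* Splitting its regions further always destroys the first property.
3. *It is independent of ties.* Every way of sorting the edges by weight gives the same output.

The original proof has a separate argument for each property. The longest is the third, which interchanges two consecutive edges of equal weight and follows the algorithm through the resulting cases. Our aim is to show that the second and third properties have a single short proof.

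A small example suggests how. Take a path $a,b,c,d$ with edge weights $0,7,12$, and the usual threshold function with $k=12$. Two segmentations of this path are neither too fine nor too coarse, as we verify in Section 5. One cuts the edge of weight 7 and the other cuts the edge of weight 12. The algorithm returns the one that cuts the lighter edge.

This preference is general. When the output is compared with any other segmentation that is not too fine, every lightest edge on which they disagree is cut by the output. A refinement cannot lose such a comparison, because it cuts everything the output cuts. This gives the second property. Two different outputs cannot each lose to the other, which gives the third.

Section 2 describes earlier work and what we take from it. Section 3 fixes notation, and Section 4 contains the whole proof. Section 5 derives the lexicographic characterization and returns to the example. We do not treat the separate NP-hardness result in the appendix of [5], which concerns a different predicate.

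## 2 Related Work

The algorithm, the predicate and the three properties are due to Felzenszwalb and Huttenlocher [5], with a preliminary version of the method in [4]. The proof in [5] is the simplest earlier one that we know of, and we use two of its ideas. The first is that a region which refuses an edge never grows again. Our Lemma 1 and Theorem 1 are their argument, restated in terms of edges. The second comes from their proof that the output is not too coarse: a region's spanning tree is scanned before any edge that exceeds the region's tolerance.

What we add is Lemma 2. It applies the second idea to an arbitrary segmentation that is not too fine, whether or not it refines the output, and it extracts a *strictly* lighter edge. Its proof is about as long as the original proof of the second property alone. It replaces that proof together with the entire argument about ties, which consists of a reduction to adjacent interchanges, a classification of how two edges can share regions, and four subcases. The argument about ties also needs a formula for the internal difference of a merged region. We need that formula only for the running time.

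Examining the first disagreement between a greedy solution and a competitor is a classical technique. It is familiar from minimum spanning trees [8], and from the optimality of the greedy algorithm on matroids as developed by Gale [6] and Edmonds [3]. In segmentation, Wolf et al. [10] show that for distinct weights the Mutex Watershed optimizes an objective in which each edge outweighs all smaller ones together. Our Theorem 4 is a result of the same kind, for a different algorithm and with ties allowed. Cousty et al. [2] survey related connections between watersheds and Kruskal's algorithm.

Other work adapts the framework of [5] to new methods. Peng, Zhang and Zhang [9] give analogues of the first two properties for another merging rule, following the original plan of proof. Guimarães et al. [7] use the criterion of [5] to build a hierarchy of segmentations.

## 3 Segmentations and Their Cuts

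Throughout, $G=(V,E)$ is a finite undirected graph with real edge weights $w(e)\ge 0$. A *region* is a nonempty set of vertices that induces a connected subgraph, and a *segmentation* is a partition of $V$ into regions. An edge *leaves* a region if exactly one of its ends lies there.

A segmentation $T$ *cuts* an edge if the ends lie in different regions of $T$. We write $\partial T$ for the set of edges it cuts. The regions of $T$ are the connected components of $(V,E\setminus\partial T)$, so $\partial T$ determines $T$.

### 3.1 The Boundary Predicate

We recall the definitions of [5]. The *internal difference* $Int(C)$ of a region $C$ is the largest weight in a minimum spanning tree of the subgraph induced by $C$, and is $0$ for a single vertex. A *threshold function* $\tau$ assigns a real number $\tau(C)\ge 0$ to each region. The usual choice is $\tau(C)=k/|C|$, but we assume only non-negativity. We call

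$$t(C)=Int(C)+\tau(C)$$

the *tolerance* of $C$. Since $t(C)\ge Int(C)$,

$$\text{every region } C \text{ has a spanning tree whose edges all weigh at most } t(C). \tag{1}$$

This is the only fact about $t$ needed for the three properties.

For disjoint regions $A$ and $B$, let $Dif(A,B)$ be the least weight of an edge between them, or $\infty$ if there is none. There is *evidence for a boundary* between $A$ and $B$ when

$$Dif(A,B)>\min\big(t(A),t(B)\big). \tag{2}$$

This is the predicate $D$ of [5], where the right side is written $MInt(A,B)$.

## 4 The Algorithm and Its Global Properties

We first state the two notions to be verified, and then the algorithm.

**Definition 1** *A segmentation is* too fine *if (2) fails for two of its regions.*

We say that $T$ *refines* $S$ if every region of $T$ lies inside a region of $S$. In that case $\partial S\subseteq\partial T$. The refinement is *proper* if $T\ne S$, and then the inclusion is strict.

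**Definition 2** *A segmentation is* too coarse *if one of its proper refinements is not too fine.*

Inequality (2) says that each edge between $A$ and $B$ is heavier than $t(A)$ or heavier than $t(B)$. So Definition 1 can be checked one edge at a time.

**Property 1** *A segmentation $T$ is not too fine if and only if every $e\in\partial T$ leaves some $A\in T$ with $w(e)>t(A)$.*

**Algorithm 1** *(Felzenszwalb and Huttenlocher).*

0. Choose an ordering $\pi$ of $E$ in which the weights do not decrease.
1. Make each vertex a region.
2. Scan the edges in the order $\pi$. If the ends of the edge $e$ lie in one current region, skip it. If they lie in different current regions $A$ and $B$, *merge* these regions when $w(e)\le\min(t(A),t(B))$, and *reject* $e$ otherwise.
3. Output the resulting segmentation $S$.

**Lemma 1** *The set $\partial S$ consists exactly of the rejected edges. Each rejected edge $e$ leaves some $A\in S$ with $w(e)>t(A)$.*

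*Proof.* An edge that is not rejected has both ends in one region after its turn. Regions never split, so this edge is not in $\partial S$. A rejected edge $e$ leaves a current region $A$ with $w(e)>t(A)$. Later edges are at least as heavy as $e$, so $A$ is never merged again. Hence $A\in S$ and $e\in\partial S$. ∎

**Theorem 1** *The output $S$ is not too fine.*

*Proof.* Lemma 1 gives the condition of Property 1. ∎

The next lemma is the exchange property.

**Lemma 2** *Let $T$ be any segmentation that is not too fine. For every $e\in\partial T\setminus\partial S$ there is an edge $f\in\partial S\setminus\partial T$ with $w(f)<w(e)$.*

*Proof.* It suffices to treat the edge $e$ of $\partial T\setminus\partial S$ that comes first in $\pi$, since it is a lightest one. By Property 1, $e$ leaves some $A\in T$ with $w(e)>t(A)$. Stop the algorithm just before it scans $e$, and let $X$ be the current region containing the end of $e$ that lies in $A$.

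Every earlier edge leaving $A$ is in $\partial T$, hence in $\partial S$ by the choice of $e$, and so it caused no merge. Thus $X\subseteq A$. Also $X\ne A$, for otherwise $e$ would be rejected and would lie in $\partial S$ by Lemma 1.

By (1), some edge $f$ with $w(f)\le t(A)<w(e)$ therefore joins $X$ to $A\setminus X$. This edge has already been scanned and its ends are still in different regions, so it was rejected. Hence $f\in\partial S$ by Lemma 1. Both ends of $f$ lie in $A$, so $f\notin\partial T$. ∎

**Theorem 2** *The output $S$ is not too coarse.*

*Proof.* If $T$ is a proper refinement of $S$, then $\partial T\setminus\partial S$ is nonempty and $\partial S\setminus\partial T$ is empty. By Lemma 2, $T$ must be too fine. ∎

**Theorem 3** *All choices of the ordering $\pi$ in Step 0 give the same output.*

*Proof.* Suppose two choices give outputs $S\ne T$. Take a lightest edge that is cut by exactly one of them, say by $T$. By Theorem 1, $T$ is not too fine. Lemma 2 then gives a lighter edge cut by exactly one of them, a contradiction. ∎

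### 4.1 Running Time

For completeness we recover the time bound of [5]. The point to check is that a merge of $A$ and $B$ along $e$ gives

$$Int(A\cup B)=w(e).$$

We use the standard fact that a minimum spanning tree minimizes the largest edge weight among all spanning trees. The edges whose merges built $A\cup B$ form a spanning tree with largest weight $w(e)$, so $Int(A\cup B)\le w(e)$. Conversely, every spanning tree of $A\cup B$ contains an edge between $A$ and $B$. No such edge precedes $e$, since it would have been rejected and hence cut by $S$. So $Int(A\cup B)\ge w(e)$.

The size and internal difference of a region can thus be updated in constant time per merge. Suppose that $\tau$ can be evaluated in constant time, as $k/|C|$ can. With $n$ vertices and $m$ edges, initialization takes $O(n)$ time and sorting takes $O(m\log m)$ time. The scan performs $O(m)$ disjoint-set operations on at most $2m$ vertices. These take $O(m\,\alpha(m))$ time, where $\alpha$ is the inverse Ackermann function [1].

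## 5 A Characterization of the Output

As noted in [5], a graph can have several segmentations that are neither too fine nor too coarse. Lemma 2 identifies the one that the algorithm finds.

Let $\lambda_1<\dots<\lambda_r$ be the distinct edge weights. The *profile* of a segmentation $T$ is the vector $(c_1,\dots,c_r)$, where $c_i$ is the number of edges of weight $\lambda_i$ in $\partial T$.

**Theorem 4** *Among the segmentations that are not too fine, the output $S$ is the only one whose profile is lexicographically largest.*

*Proof.* By Theorem 1, $S$ is one of these segmentations. Let $T$ be another, and let $\lambda_i$ be the least weight of an edge cut by exactly one of $S$ and $T$. The two profiles agree before position $i$. By Lemma 2, no edge of weight $\lambda_i$ lies in $\partial T\setminus\partial S$, so at least one lies in $\partial S\setminus\partial T$. Hence $S$ has the larger entry in position $i$. ∎

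We return to the path of Section 1, where $w(ab)=0$, $w(bc)=7$, $w(cd)=12$ and $\tau(C)=12/|C|$. Single vertices have tolerance $12$, while $t(\{a,b\})=6$ and $t(\{a,b,c\})=11$. Any segmentation that cuts $ab$ is too fine, because $0$ exceeds no tolerance. So is any that cuts both $bc$ and $cd$, because $cd$ then joins two single vertices. By Property 1, the remaining three segmentations are not too fine.

| Segmentation | Edges cut | Profile |
|---|---|---|
| $\{a,b,c,d\}$ | none | $(0,0,0)$ |
| $\{a,b,c\},\{d\}$ | $cd$ | $(0,0,1)$ |
| $\{a,b\},\{c,d\}$ | $bc$ | $(0,1,0)$ |

Neither of the last two has a proper refinement in this list, so neither is too coarse. The algorithm merges along $ab$, rejects $bc$ and merges along $cd$. It returns the last row, as Theorem 4 predicts.

## 6 Summary and Conclusions

We have reproved the three global properties of the Felzenszwalb–Huttenlocher algorithm for all finite graphs with non-negative weights and all non-negative threshold functions. The proof that the output is not too fine is the original one. The other two properties follow from a single exchange lemma, which removes the separate analysis of equal-weight edges. The lemma also describes the output without reference to the algorithm: among the segmentations that are not too fine, it cuts as many edges of the least weight as possible, then as many of the next weight as possible, and so on.
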